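# Projection-Free Optimization of Smooth Quasi-Convex Functions at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The Frank-Wolfe (FW) algorithm minimizes an $L$-smooth convex function over a set of diameter $D$ to accuracy $\epsilon$ with $O(LD^2/\epsilon)$ gradients and linear minimizations. We show that this complexity can be achieved without convexity. It is enough that the sublevel sets are convex and that the gradient vanishes only at global minima. Our algorithm is deterministic and works on every compact convex set. The previous FW guarantee for quasi-convex functions was $O(1/\epsilon^3)$, and it required a strongly convex set and a lower bound on the gradient. Even with projections, the best bound we know of was $O(1/\epsilon^2)$ when the constraint is active. We also prove that $\Omega(LD^2/\epsilon)$ gradients are necessary, even for randomized algorithms on a Euclidean ball.

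## 1 Introduction

Gradient methods can find global minima of many non-convex functions. The classical example is a quasi-convex function, whose sublevel sets are convex. The length of its gradient says little about the error, but the direction of the gradient separates the current point from all better points. Normalized gradient descent uses this to minimize a smooth strictly-quasi-convex function in $O(1/\epsilon)$ iterations (Nesterov 1984; Hazan, Levy, and Shalev-Shwartz 2015).

A constraint causes two difficulties. First, every iteration now needs a projection, which can be expensive. Second, the $O(1/\epsilon)$ analysis needs the gradient to vanish at the solution. When it does not, the guarantee falls to $O(1/\epsilon^2)$, as if the function were not smooth.

**Frank-Wolfe (FW) optimization** — For convex functions, FW (Frank and Wolfe 1956) has neither difficulty. It replaces the projection with a linear minimization, and it needs $O(1/\epsilon)$ iterations wherever the solution lies. Its analysis, however, uses the fact that tangent planes lie below the function, which fails for quasi-convex functions.

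Rector-Brooks, Wang, and Mozafari (2019) asked what projection-free methods can guarantee for such functions. They obtained $O(1/\epsilon^3)$ iterations, provided that the constraint set is strongly convex and the gradient is not small at suboptimal points. We determine the complexity of the smooth strictly-quasi-convex problem up to a universal constant, with neither assumption.

| | Additional assumption on the loss | Constraint set | Access to the set | Iterations |
|---|---|---|---|---|
| **Upper bounds** | | | | |
| This paper (Theorem 1) | None | Convex | Linear oracle | $O(LD^2/\epsilon)$ |
| This paper (Theorem 2) | None | $\alpha$-strongly convex | Linear oracle | $O(L(D^2+D/\alpha)/\epsilon)$ |
| Rector-Brooks et al. (2019) | Gradient bounded below | Strongly convex | Linear oracle | $O(1/\epsilon^3)$ |
| Via Hazan and Kale (2012) | None | Convex | Linear oracle | $O(1/\epsilon^4)$ |
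| Via Mhammedi (2022) | None | Strongly convex | Linear oracle | $\tilde O(1/\epsilon^2)$ |
| Nesterov (1984) | None | Convex | Projection | $O(1/\epsilon^2)$ |
| Hazan et al. (2015) | Zero gradient at the solution | Convex | Projection | $O(LD^2/\epsilon)$ |
| **Lower bounds** | | | | |
| This paper (Theorem 3) | None | Ball | Unrestricted | $\Omega(LD^2/\epsilon)$ |
| Inherited from the convex case | None | Ball | Unrestricted | $\Omega(\sqrt{LD^2/\epsilon})$ |

*Table 1: Dimension-free bounds for $L$-smooth, strictly-quasi-convex losses. Rows marked "via" follow by passing normalized gradients to an online algorithm (see Section 2). Theorem 1 evaluates the loss outside the constraint set, while Theorem 2 does not.*

Our contributions are the following (see Table 1):

1. We give a projection-free algorithm that minimizes a smooth strictly-quasi-convex function over any compact convex set in $O(LD^2/\epsilon)$ iterations. The bound has no logarithmic factor and does not depend on the dimension or on the size of the gradient. To our knowledge, it is new even for algorithms that may project.

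2. For strongly convex sets, we give a simpler algorithm with an $O(1/t)$ rate. It queries only feasible points and needs no function values, line search, or knowledge of $L$.

3. We show that $\Omega(LD^2/\epsilon)$ gradients are necessary, so acceleration is impossible for this class. We also show that quasi-convexity on the constraint set alone gives no dimension-free rate over general sets.

## 2 Related Work

**Convex optimization** — FW needs $O(LD^2/\epsilon)$ linear minimizations for smooth convex losses. In high dimension, this is optimal among methods that return convex combinations of oracle answers (Jaggi 2013; Lan 2013). Faster rates are possible over strongly convex sets (Garber and Hazan 2015; Abernethy et al. 2018; Grimmer and Liu 2026).

Our main algorithm borrows several ideas from this literature. It keeps a feasible sequence and an infeasible one, as Thekumparampil et al. (2020) and Asgari and Neely (2022) do for non-smooth convex losses. It draws the two together with perceptron-like steps, in the spirit of Gilbert (1966). It targets a level and shrinks a gap estimate, as in level methods (Lemaréchal, Nemirovskii, and Nesterov 1995) and lazy FW (Braun, Pokutta, and Zink 2017).

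**Quasi-convex optimization** — Normalized gradient descent was analyzed by Nesterov (1984), Kiwiel (2001), and Hazan, Levy, and Shalev-Shwartz (2015). These analyses use a ball of good points centered at the solution $w^*$. For a smooth loss with $G=\|\nabla f(w^*)\|$, this gives $O(G^2D^2/\epsilon^2+LD^2/\epsilon)$ iterations. We remove the first term by using a larger ball that is not centered at $w^*$. Recent work extends normalized and projected methods to comparison oracles and strongly quasi-convex losses (Gasnikov et al. 2024; Scheinberg and Xiong 2026; Khachatryan and Lara 2026).

The closest projection-free result is Theorem 3 of Rector-Brooks, Wang, and Mozafari (2019), described above. It applies to the wider class of strictly-locally-quasi-convex functions, for which our Theorem 2 gives $O(1/\epsilon^2)$.

One can also pass normalized gradients to any online linear optimization algorithm, as Levy (2017) and Orabona (2023) do for convex losses. Projection-free regret is $O(T^{3/4})$ on general sets (Hazan and Kale 2012) and $\tilde O(\sqrt T)$ on strongly convex sets (Mhammedi 2022). This yields the two rows marked "via" in Table 1.

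**Non-convex optimization** — For general smooth losses, FW finds approximate stationary points (Lacoste-Julien 2016). This does not bound the error of a quasi-convex loss, which can be almost flat far from its minimum. Global rates are known for quasar-convex losses, which satisfy $\langle\nabla f(w),w-w^*\rangle\ge\gamma(f(w)-f(w^*))$ for some $\gamma>0$ (Hinder, Sidford, and Sohoni 2020; Martínez-Rubio 2025; Nandhan, Khademi, and Silveti-Falls 2026). Those rates deteriorate as $\gamma\to0$, and quasi-convexity gives no lower bound on $\gamma$.

## 3 Background

### 3.1 Preliminaries

All norms are Euclidean, and $\mathbb B_r(c)$ is the closed ball with center $c$ and radius $r\ge0$. The constraint set $\Omega\subset\mathbb R^d$ is compact and convex, with diameter at most $D$, and we are given a point $w_0\in\Omega$. The loss $f:\mathbb R^d\to\mathbb R$ is differentiable. It is *$L$-smooth* if $\nabla f$ is $L$-Lipschitz.

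We fix a minimizer $w^*$ of $f$ over $\Omega$ and write
$$f^*=f(w^*),\qquad S_\ell=\{x\in\mathbb R^d:f(x)\le\ell\},\qquad n(y)=\frac{\nabla f(y)}{\|\nabla f(y)\|},$$
with $n(y)=0$ when $\nabla f(y)=0$.

**Definition 1 (Strongly convex set).** $\Omega$ is *$\alpha$-strongly convex* if, for all $x,y\in\Omega$ and $\theta\in[0,1]$, it contains the ball of radius $\frac\alpha2\theta(1-\theta)\|x-y\|^2$ around $\theta x+(1-\theta)y$.

The next two definitions follow Hazan, Levy, and Shalev-Shwartz (2015).

**Definition 2 (Strictly-quasi-convex functions).** $f$ is *quasi-convex* if every $S_\ell$ is convex. It is *strictly-quasi-convex* if, in addition, every zero of $\nabla f$ minimizes $f$ over $\mathbb R^d$.

The additional condition excludes exact plateaus, on which the gradient gives no information. A simple smooth example is $\log(1+\|Aw-b\|^2)$. Every quasi-convex function satisfies
$$f(x)\le f(y)\ \Longrightarrow\ \langle\nabla f(y),x-y\rangle\le0.\tag{1}$$

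**Definition 3 (Strictly-locally-quasi-convex functions).** $f$ is *$(\epsilon,\kappa,w^*)$-strictly-locally-quasi-convex on $\Omega$* if every $y\in\Omega$ with $f(y)-f^*>\epsilon$ has $\nabla f(y)\neq0$ and $\langle\nabla f(y),x-y\rangle\le0$ for all $x\in\mathbb B_{\epsilon/\kappa}(w^*)$.

### 3.2 A Brief Overview of Frank-Wolfe (FW)

The linear oracle returns a point $\mathcal O(p)\in\arg\min_{v\in\Omega}\langle p,v\rangle$. By *standard FW* we mean the iteration
$$v=\mathcal O(\nabla f(w)),\qquad w\leftarrow w+\gamma(v-w),$$
where $\gamma\in[0,1]$ minimizes $\gamma\langle\nabla f(w),v-w\rangle+\frac L2\gamma^2\|v-w\|^2$. This is the line search analyzed by Rector-Brooks, Wang, and Mozafari (2019).

Such a step moves by at most $\|\nabla f(w)\|/L$. Standard FW can therefore spend arbitrarily long on a nearly flat part of a quasi-convex loss. A bound in terms of $L$, $D$, and $\epsilon$ alone requires a different algorithm.

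## 4 Optimal Convergence Rate for Smooth Quasi-Convex Functions

### 4.1 The Level Test

Given a level $\ell$ and a tolerance $s$, Algorithm 1 looks for $x\in\Omega$ with $f(x)\le\ell+Ls^2/2$. It maintains a direction $p$ and a point $z$. In each iteration, the oracle provides a half-space that contains $\Omega$. The algorithm moves the boundary of this half-space inward by a depth $b$, and evaluates $f$ at the point $y$ of the smaller half-space that is nearest to $z$.

- If $f(y)>\ell$, a **cut step** moves $z$ using the gradient direction at $y$.
- If $f(y)\le\ell$, an **averaging step** updates $p$. These steps draw the average of the oracle answers toward the average of the accepted points $y$, which lies in $S_\ell$.

After enough cut steps, the depth is halved and $p$ is reset to a weighted average of their gradient directions.

---

**Algorithm 1** Level Test$(\ell,s)$

Set $e_0=0$. For stages $k=0,1,2,\dots$:

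1. Set $b=b_k=s/2^{k+1}$, $\ \tau=b/(18D^2)$, $\ z=w_0$, $\ p=e_k$, $\ g=0$, $\ A=0$.
2. While $A<D^2/(2b)$, perform the following iteration.
   - Let $q=p/\|p\|$ (any unit vector if $p=0$) and $v=\mathcal O(q)$.
   - Let $\lambda=\max\{0,\ b+\langle q,v-z\rangle\}$ and $y=z+\lambda q$.
   - *Cut step.* If $f(y)>\ell$, let $\eta=\lambda+b$ and set
     $$z\leftarrow y-\eta\,n(y),\qquad g\leftarrow g+\eta\,n(y),\qquad A\leftarrow A+\eta.$$
   - *Averaging step.* If $f(y)\le\ell$, set
     $$p\leftarrow\begin{cases}p+\tau\,(v-y+b\,n(y))&\text{if }k=0,\\ p+\tau\,(v-y)&\text{if }k\ge1.\end{cases}$$
     Let $x$ be the mean of the points $v$ over the averaging steps of this stage. If $f(x)\le\ell+Ls^2/2$, **return** $x$.
3. Set $e_{k+1}=g/A$.

---

An iteration uses one linear minimization, at most one gradient, at most two function values, and $O(d)$ other operations. Only a constant number of vectors is stored. All proofs are in Appendix A.

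**Proposition 1.** *Let $f$ be $L$-smooth and strictly-quasi-convex. Assume that $\|\nabla f(w_0)\|\le3LD$, $\ 0<s\le D$, and $f^*\le\ell-Ls^2/2$. Then Algorithm 1 returns within $4000D^2/s^2$ iterations.*

The proof rests on three observations.

1. $S_\ell$ contains a ball of radius $R=\sqrt{\|\nabla f(w^*)\|^2/L^2+s^2}$ that covers $w^*$. The algorithm does not know $R$. The step length $\eta=\lambda+b$ nevertheless limits a stage to $O(D^2/(bR))$ cut steps.
2. The vector $e_k$ certifies that $S_\ell$ and $\Omega$ overlap only to depth $O(b_k)$. This cannot happen once $b_k$ is much smaller than $s^2/R$. It also converts a distance of order $s$ between the two averages into an error of order $Ls^2$, whatever the size of the gradient.
3. Successive certificates are close to each other. Consequently, the lengths of all but a constant number of stages are bounded by a geometric series, and no logarithmic factor appears.

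### 4.2 Level Frank-Wolfe (LFW)

Algorithm 2 removes the assumptions of Proposition 1. It searches for the right level, and it uses standard FW when the gradient is large throughout $\Omega$.

---

**Algorithm 2** Level Frank-Wolfe

1. Set $w=\mathcal O(\nabla f(w_0))$ and $\Delta=LD^2$.
2. If $\|\nabla f(w_0)\|>3LD$, run $\lceil8LD^2/\epsilon\rceil$ iterations of standard FW from $w$ and **return** the result.
3. While $\Delta>\epsilon$:
   - Let $\ell=f(w)-\Delta/2$ and $s=\sqrt{\Delta/(2L)}$.
   - Run Level Test$(\ell,s)$ for at most $4000D^2/s^2$ iterations. If it returns $x$, set $w\leftarrow x$.
   - Set $\Delta\leftarrow3\Delta/4$.
4. **Return** $w$.

---

**Theorem 1.** *Let $f:\mathbb R^d\to\mathbb R$ be $L$-smooth and strictly-quasi-convex, let $\Omega$ be any compact convex set of diameter at most $D$, and let $0<\epsilon\le LD^2$. Then Algorithm 2 returns $w\in\Omega$ with $f(w)-f^*\le\epsilon$ after a total of at most*
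$$32000\,\frac{LD^2}{\epsilon}$$
*iterations.*

Thus, convex sublevel sets suffice for the complexity that FW attains on convex functions. The output is a convex combination of oracle answers, so the usual sparsity guarantee of FW also carries over. We have not optimized the constant.

## 5 Strongly Convex Constraint Sets

LFW evaluates $f$ outside $\Omega$ and needs $L$. When $\Omega$ is strongly convex, Algorithm 3 avoids both requirements.

Like Primal Averaging (Lan 2013; Rector-Brooks, Wang, and Mozafari 2019), it sends an aggregate of past gradients to the oracle. Here the gradients are normalized, and the latest one is counted twice, as in optimistic online learning (Chiang et al. 2012; Rakhlin and Sridharan 2013). The oracle's answer is then shrunk toward $w_0$, which implements the gauge regularizer of Abernethy et al. (2018).

---

**Algorithm 3** Normalized Averaging

Set $M=D^2+2D/\alpha$ and $n_0=n(w_0)$. For $t=1,2,\dots$:

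1. $p_t=n_{t-1}+\sum_{i=1}^{t-1}n_i$ and $v_t=\mathcal O(p_t)$.
2. $\beta_t=\big(M\sum_{i=1}^{t-1}\|n_i-n_{i-1}\|^2\big)^{1/2}$.
3. $\gamma_t=\min\{1,\langle p_t,w_0-v_t\rangle/\beta_t\}$, with $\gamma_t=1$ if $\beta_t=0$.
4. $w_t=(1-\gamma_t)w_0+\gamma_tv_t$ and $n_t=n(w_t)$.

---

**Theorem 2.** *Let $\Omega$ be $\alpha$-strongly convex.*

*(a) If $f$ is $L$-smooth and strictly-quasi-convex, then for every $T\ge1$,*
$$\min_{1\le t\le T}f(w_t)-f^*\le\frac{22\,L\,(D^2+2D/\alpha)}{T}.$$

*(b) If $f$ is $(\epsilon,\kappa,w^*)$-strictly-locally-quasi-convex on $\Omega$, then $\min_{1\le t\le T}f(w_t)-f^*\le\epsilon$ for every $T>25\kappa^2(D^2+2D/\alpha)/\epsilon^2$.*

Part (b) improves the $O(1/\epsilon^3)$ bound of Rector-Brooks, Wang, and Mozafari (2019) on their function class, without smoothness or a lower bound on the gradient. Its rate could be obtained up to logarithms from Mhammedi (2022). Part (a) needs an additional fact: the normalized gradients can fluctuate only by incurring regret, and their fluctuations in turn bound the regret.

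## 6 Lower Bounds

The number of linear minimizations in Theorem 1 is optimal among methods that return convex combinations of oracle answers. This is already true for $f(w)=\|w\|^2$ on the simplex, where a combination of $t$ vertices has error at least $1/t-1/d$ (Jaggi 2013; Lan 2013).

For convex losses, however, $O(\sqrt{LD^2/\epsilon})$ gradients suffice. We show that quasi-convex losses allow no such saving. In this section, an algorithm may be randomized, knows $\Omega$, may query $(f,\nabla f)$ anywhere in $\mathbb R^d$, and outputs a point $x\in\Omega$.

**Theorem 3.** *For all $L,D>0$ and every integer $T\ge1$, there is a dimension $d$ with the following property. Let $\Omega\subset\mathbb R^d$ be a ball of diameter $D$. For every algorithm that makes fewer than $T$ queries, there is an $L$-smooth, strictly-quasi-convex $f$ such that, with probability at least $1/2$,*
$$f(x)-f^*\ge\frac{LD^2}{512\,T}.$$

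Definition 2 requires quasi-convexity on the whole space, as in the earlier work. One may ask whether quasi-convexity on $\Omega$ would be enough for Theorem 1. It would not be.

**Theorem 4.** *For every integer $T\ge1$, there is a dimension $d$ with the following property. Let $\Omega\subset\mathbb R^d$ be the probability simplex. For every algorithm that makes fewer than $T$ queries, there is a $1$-smooth $f:\mathbb R^d\to\mathbb R$ such that*

- *every set $S_\ell\cap\Omega$ is convex,*
- *$\langle\nabla f(w),w-w^*\rangle>0$ for all $w\in\Omega\setminus\{w^*\}$, and*
- *$f(x)-f^*\ge1/512$ with probability at least $1/2$.*

Both hard functions consist of a smooth well in an almost flat landscape. The landscape is a very small multiple of a smoothed version of the hard convex function of Nemirovski and Yudin (1983). Scaling it down makes it as smooth as we like without making the well easier to find.

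## 7 Conclusion

We showed that the dimension-free complexity of smooth strictly-quasi-convex minimization over compact convex sets is $\Theta(LD^2/\epsilon)$, and that a projection-free algorithm attains it. Neither an active constraint nor the lack of projections changes the rate. Strong convexity of the set is not needed, although it allows a simpler algorithm with feasible queries.

Our results are theoretical, and we have not evaluated the algorithms empirically. We leave open the complexity over general sets when all queries must be feasible, and the optimal rate over strongly convex sets when the loss is quasi-convex only on the set.

## A Proofs

### A.1 Proof of Theorem 1

Lemmas 1 and 2 record two consequences of smoothness. Lemma 3 analyzes the cut steps. Lemma 4 bounds the number of averaging steps in any stage, and Lemma 5 gives a better bound for early stages. We then prove Proposition 1 and the theorem.

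**Lemma 1.** *Let $f$ be $L$-smooth and quasi-convex.*

*(a) If $f(w)\le\ell-Ls^2/2$ with $s\ge0$, and $u=\nabla f(w)/L$, then $S_\ell$ contains the ball with center $w-u$ and radius $\sqrt{\|u\|^2+s^2}$.*

*(b) If $\mathbb B_r(c)\subseteq S_\ell$, $\ f(y)\ge\ell$, and $\nabla f(y)\ne0$, then $\langle n(y),y-c\rangle\ge r$.*

*Proof.* Smoothness gives $f(x)\le f(w)+\frac L2(\|x-w+u\|^2-\|u\|^2)$, which proves (a). For (b), apply (1) with $x=c+r\,n(y)$. ∎

**Lemma 2.** *If $f$ is $L$-smooth and $v$ minimizes $\langle\nabla f(w_0),\cdot\rangle$ over $\Omega$, then $f(v)-f^*\le LD^2$.*

*Proof.* By smoothness and the choice of $v$,
$$f(v)\le f(w_0)+\langle\nabla f(w_0),w^*-w_0\rangle+\tfrac12LD^2\le f^*+LD^2.\qquad∎$$

Whenever $s>0$ and $f^*\le\ell-Ls^2/2$, we write
$$u^*=\frac{\nabla f(w^*)}L,\qquad R=\sqrt{\|u^*\|^2+s^2},\qquad c^*=w^*-u^*,\qquad a=\frac{u^*}R.$$
Lemma 1(a) gives $\mathbb B_R(c^*)\subseteq S_\ell$. Since $1-\|a\|^2=s^2/R^2$, every vector $e$ satisfies
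$$\frac2R\big(R-\langle e,u^*\rangle\big)=\|e-a\|^2+(1-\|e\|^2)+\frac{s^2}{R^2}.\tag{2}$$

Until the end of the proof of Proposition 1, we assume its hypotheses. They imply $\|u^*\|\le4D$, $\ R\le5D$, and $b_k\le D/2$. In a cut step, $f(y)>\ell>f^*$, so $n(y)$ is a unit vector.

Call a vector $e$ an **$m$-certificate** if $\|e\|\le1$ and
$$\langle e,c-x\rangle+r\le m\qquad\text{for every }x\in\Omega\text{ and every ball }\mathbb B_r(c)\subseteq S_\ell.\tag{3}$$
The radius $r=0$ is allowed. Taking $x=w^*$ and the ball $\mathbb B_R(c^*)$ gives $R-\langle e,u^*\rangle\le m$. All three terms on the right of (2) are nonnegative, so every $m$-certificate satisfies
$$\|e-a\|^2\le\frac{2m}R,\qquad1-\|e\|^2\le\frac{2m}R,\qquad s^2\le2mR.\tag{4}$$

In every iteration, $\langle q,y-v\rangle\ge b$, with equality if $\lambda>0$. Since $v$ minimizes $\langle q,\cdot\rangle$ over $\Omega$, it follows that
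$$\langle p,v-y\rangle\le-b\|p\|\qquad\text{and}\qquad\lambda\langle q,y-x\rangle\le\lambda b\quad\text{for all }x\in\Omega.\tag{5}$$

**Lemma 3.** *The following hold in every stage $k$.*

*(a) Every iteration has $\|v-y\|\le3D$.*

*(b) There are at most $16D^2/(b_kR)$ cut steps.*

*(c) If the stage reaches line 3, then $e_{k+1}$ is a $6b_{k+1}$-certificate.*

*Proof.* Since $y=z+\lambda q$, every $w\in\mathbb R^d$ satisfies
$$\|y-w\|^2=\|z-w\|^2+2\lambda\langle q,y-w\rangle-\lambda^2.\tag{6}$$
Consider a cut step, with $n=n(y)$ and $z^+=y-\eta n$. As $\eta^2-\lambda^2=2\lambda b+b^2$,
$$\|z^+-w\|^2-\|z-w\|^2=2\lambda\langle q,y-w\rangle-2\eta\langle n,y-w\rangle+2\lambda b+b^2.$$
For $w=x\in\Omega$, inequality (5) gives
$$\|z^+-x\|^2-\|z-x\|^2\le4b\eta-2\eta\langle n,y-x\rangle.\tag{7}$$
For $w=c^*$, we have $\lambda\langle q,y-c^*\rangle\le\lambda(b+R)$ by (5), and $\langle n,y-c^*\rangle\ge R$ by Lemma 1(b). Since $\eta-\lambda=b$,
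$$\|z^+-c^*\|^2-\|z-c^*\|^2\le4b\eta-2bR.\tag{8}$$
Averaging steps do not change $z$, so (7) and (8) can be summed over the cut steps of the stage.

(a) At the start of any iteration, $4bA<2D^2$. Every earlier cut step has $\langle n,y-w^*\rangle\ge0$ by (1). Summing (7) with $x=w^*$ therefore gives $\|z-w^*\|^2\le3D^2$. By (5) and (6),
$$\|y-w^*\|^2\le3D^2+2\lambda b-\lambda^2\le3D^2+b^2\le4D^2.$$
Hence $\|v-y\|\le3D$.

(b) Suppose that $F\ge1$ cut steps have been made. Before the last one, $4bA<2D^2$. Summing (8) over the first $F-1$ gives
$$2bR(F-1)\le\|w_0-c^*\|^2+2D^2\le27D^2.$$
Since $bR\le2.5D^2$, we obtain $F\le1+13.5D^2/(bR)\le16D^2/(bR)$.

(c) At line 3, $A\ge D^2/(2b)$. Index the cut steps by $i$. Summing (7) gives, for every $x\in\Omega$,
$$\sum_i\frac{\eta_i}A\langle n_i,y_i-x\rangle\le\frac{D^2}{2A}+2b\le3b=6b_{k+1}.$$
If $\mathbb B_r(c)\subseteq S_\ell$, Lemma 1(b) gives $\langle n_i,y_i-x\rangle\ge\langle n_i,c-x\rangle+r$. Thus $e_{k+1}=\sum_i\eta_in_i/A$ satisfies (3). Its norm is at most $1$ because it is a convex combination of unit vectors. ∎

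By Lemma 3(c) and (4), every stage $k\ge1$ that is started satisfies
$$b_kR\ge s^2/12.\tag{9}$$
This also holds for $k=0$, since $R\ge s$.

**Lemma 4.** *No stage has more than $\lceil432D^2/s^2\rceil$ averaging steps.*

*Proof.* Suppose that a stage has made $t\ge432D^2/s^2$ averaging steps, with points $(v_i,y_i)$ for $i=1,\dots,t$. We show that $x=\frac1t\sum_iv_i$ passes the test for returning.

*Case 1: $k=0$.* By (5), $\langle p,v-y+b\,n(y)\rangle\le0$. By Lemma 3(a), $\|v-y+b\,n(y)\|\le4D$. Hence $\|p\|^2\le16\tau^2D^2t$. The vector $\delta=p/(\tau t)$ therefore has $\|\delta\|\le4D/\sqrt t\le s/2=b$.

The point $x$ is the mean of the points $x_i=y_i-b\,n(y_i)+\delta$. By smoothness,
$$f(x_i)\le\ell+\|\nabla f(y_i)\|\,(\|\delta\|-b)+\tfrac L2(2b)^2\le\ell+\tfrac12Ls^2.$$
Quasi-convexity gives the same bound for $f(x)$.

*Case 2: $k\ge1$.* Here $e=e_k$ is an $m$-certificate with $m=6b$. We first check that $\|p\|\le1$ throughout the stage. Lemma 3(a) gives $\tau^2\|v-y\|^2\le\tau b/2$, so by (5) an averaging step satisfies
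$$\|p^+\|^2\le\|p\|^2-2\tau b\|p\|+\tau b/2.$$
If $\|p\|\ge1/4$, the norm does not increase. Otherwise, $\|p^+\|^2\le1/16+\tau b/2\le1$.

Let $\bar y=\frac1t\sum_iy_i$, $\ \delta=x-\bar y$, and $\sigma=\tau t$, so that $p=e+\sigma\delta$. Quasi-convexity gives $\bar y\in S_\ell$. With $u=\nabla f(\bar y)/L$, Lemma 1(a) gives $\mathbb B_{\|u\|}(\bar y-u)\subseteq S_\ell$. Applying (3) to this ball and to $x$,
$$\|u\|-\langle e,u\rangle-\langle e,\delta\rangle\le m.$$
We now use $\|p\|\le1$ twice. First, $\|u\|\ge\langle p,u\rangle=\langle e,u\rangle+\sigma\langle u,\delta\rangle$, so
$$\sigma\langle u,\delta\rangle-\langle e,\delta\rangle\le m.$$
Second, expanding $\|e+\sigma\delta\|^2\le1$ gives
$$\langle e,\delta\rangle+\frac\sigma2\|\delta\|^2\le\frac{1-\|e\|^2}{2\sigma}.$$
Add these two inequalities and divide by $\sigma$. Smoothness at $\bar y$ then yields
$$\frac{f(x)-\ell}L\le\langle u,\delta\rangle+\frac12\|\delta\|^2\le\frac m\sigma+\frac{1-\|e\|^2}{2\sigma^2}.$$
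By (4), $1-\|e\|^2\le2m/R\le4m^2/s^2$. Also, $m/\sigma=108D^2/t\le s^2/4$. The right side is therefore at most $s^2/4+s^2/8\le s^2/2$. ∎

**Lemma 5.** *If $k\ge1$ and stage $k+6$ is started, then stage $k$ has at most $1152D^2/(b_kR)$ averaging steps.*

*Proof.* We measure the progress of $p$ toward the later certificate $e'=e_{k+6}$. Write $b=b_k$. By Lemma 3(c), $e_k$ is a $6b$-certificate. Since $6/64\le1/8$, the vector $e'$ is a $(b/8)$-certificate.

Applying (9) to stage $k+6$ gives $bR\ge16s^2/3$. As $s\ge4b$, this implies $b/R\le3/256\le1/81$. By (4),
$$\|e_k-e'\|\le\sqrt{\frac{12b}R}+\sqrt{\frac b{4R}}\le4\sqrt{\frac bR}\le\frac49,\qquad\|e'\|\ge\|e'\|^2\ge1-\frac1{324}.$$
Thus $\|p\|\ge1/2$ whenever $\|p-e'\|\le\|e_k-e'\|$.

In an averaging step, $y\in S_\ell$, so (3) with $r=0$ gives $\langle e',y-v\rangle\le b/8$. If $\|p\|\ge1/2$, then (5) and Lemma 3(a) give
$$\|p^+-e'\|^2\le\|p-e'\|^2-\tau b+\frac{\tau b}4+\frac{\tau b}2=\|p-e'\|^2-\frac{\tau b}4.$$
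The stage starts at $p=e_k$, and cut steps do not change $p$. By induction, this decrease holds in every averaging step. Their number is at most
$$\frac{16b/R}{\tau b/4}=\frac{1152D^2}{bR}.\qquad∎$$

*Proof of Proposition 1.* By (9), only finitely many stages are started. Each is finite by Lemmas 3(b) and 4, so the algorithm returns. Let $J$ be the last stage. Applying (9) to stage $J$ gives
$$\frac1{b_kR}\le\frac{12\cdot2^{k-J}}{s^2}\qquad\text{for }0\le k\le J.$$
We count the iterations in three groups.

- By Lemma 3(b), there are at most $16\cdot24\,D^2/s^2=384D^2/s^2$ cut steps.
- By Lemma 5, stages $1,\dots,J-6$ have at most $1152\cdot\frac{12}{32}D^2/s^2=432D^2/s^2$ averaging steps in total.
- At most seven stages remain. By Lemma 4, each has at most $433D^2/s^2$ averaging steps.

The total is at most $3847D^2/s^2$. ∎

*Proof of Theorem 1.* By Lemma 2, $f(w)-f^*\le LD^2$ after line 1.

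*Case 1: $\|\nabla f(w_0)\|\le3LD$.* We show that the loop preserves $f(w)-f^*\le\Delta$. Note that $Ls^2/2=\Delta/4$ and $s\le D$. If the test returns $x$, then $f(x)\le f(w)-\Delta/4$. If it does not return, Proposition 1 implies
$$f^*>\ell-\Delta/4=f(w)-3\Delta/4.$$
In both cases, the new error is at most $3\Delta/4$.

Each test takes at most $8000LD^2/\Delta$ iterations. The values of $\Delta$ decrease by the factor $3/4$, and the last one tested exceeds $\epsilon$. Hence $\sum1/\Delta\le4/\epsilon$, which gives the stated bound.

*Case 2: $\|\nabla f(w_0)\|>3LD$.* Standard FW never increases $f$. Let $w$ be an iterate with error $h=f(w)-f^*\in(0,LD^2]$, and let $N=\|\nabla f(w)\|/L$. By smoothness, $N\ge2D$.

Take $\ell=f(w)$ and $s^2=2h/L$. Then $R^2\le(N+D)^2+2D^2\le4N^2$. By Lemma 1,
$$\langle\nabla f(w),w-w^*\rangle\ge LN\,(R-\|u^*\|)\ge\frac{LNs^2}{2R}\ge\frac h2.$$
Comparing the FW step size with $\gamma=h/(2LD^2)$, the next error satisfies
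$$h^+\le h-\frac{\gamma h}2+\frac{\gamma^2LD^2}2=h-\frac{h^2}{8LD^2}.$$
So $1/h$ grows by at least $1/(8LD^2)$ per iteration, unless the error reaches zero. After $t$ iterations, the error is at most $8LD^2/t$. ∎

### A.2 Proof of Theorem 2

We first prove a regret bound, following the standard analysis of optimistic follow-the-regularized-leader. We then combine it with identity (2). Let $V_t=\sum_{i=1}^t\|n_i-n_{i-1}\|^2$.

**Lemma 6.** *For every $x\in\Omega$, Algorithm 3 satisfies*
$$\sum_{t=1}^T\langle n_t,w_t-x\rangle\le\frac52\sqrt{MV_T}.$$

*Proof.* Translate so that $w_0=0$. Apply Definition 1 to $x$ and $\mathcal O(p)$, use the optimality of $\mathcal O(p)$, and let $\theta\to0$. This gives $\langle p,x-\mathcal O(p)\rangle\ge\frac\alpha2\|p\|\|x-\mathcal O(p)\|^2$. Adding two such inequalities yields the well-known bound
$$(\|p\|+\|p'\|)\,\|\mathcal O(p)-\mathcal O(p')\|\le\frac2\alpha\|p-p'\|.\tag{10}$$

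For $\beta\ge0$, define the convex function
$$\Phi_\beta(p)=\max_{\gamma\in[0,1],\,v\in\Omega}\Big(-\gamma\langle p,v\rangle-\frac{\beta\gamma^2}2\Big).$$
It is nonincreasing in $\beta$, vanishes at $p=0$, and is at least $-\langle p,x\rangle-\beta/2$.

The function $\sigma(p)=-\langle p,\mathcal O(p)\rangle$ is $D$-Lipschitz and satisfies $0\le\sigma(p)\le D\|p\|$. The maximum above is attained at $v=\mathcal O(p)$ and $\gamma(p)=\min\{1,\sigma(p)/\beta\}$, where $\gamma(p)=1$ if $\beta=0$. Thus $W(p)=\gamma(p)\mathcal O(p)$ lies in $\Omega$, and $-W(p)$ is a subgradient of $\Phi_\beta$ at $p$. For $\beta>0$, (10) gives
$$\|W(p)-W(p')\|\le D\,|\gamma(p)-\gamma(p')|+\frac{D\|p'\|}\beta\|\mathcal O(p)-\mathcal O(p')\|\le\frac M\beta\|p-p'\|.$$
We also have $\|W(p)-W(p')\|\le D\le\sqrt M$. Therefore,
$$\Phi_\beta(p+\delta)\le\Phi_\beta(p)-\langle W(p),\delta\rangle+\min\Big\{\frac{M\|\delta\|^2}{2\beta},\ \sqrt M\|\delta\|\Big\},\tag{11}$$
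where the first entry of the minimum is $+\infty$ if $\beta=0$.

Let $P_t=\sum_{i=1}^tn_i$. Apply (11) with $\beta=\beta_t$, $\ p=p_t$, and $\delta=n_t-n_{t-1}$, so that $p+\delta=P_t$ and $W(p)=w_t$. If $\delta\ne0$, then
$$\sqrt{V_t}-\sqrt{V_{t-1}}\ge\frac{\|\delta\|^2}{2\sqrt{V_{t-1}}+\|\delta\|}.$$
Hence the minimum in (11) is always at most $2\sqrt M(\sqrt{V_t}-\sqrt{V_{t-1}})$. Convexity also gives $\Phi_{\beta_t}(p_t)\le\Phi_{\beta_t}(P_{t-1})-\langle w_t,n_{t-1}\rangle$. Combining these,
$$\langle n_t,w_t\rangle\le\Phi_{\beta_t}(P_{t-1})-\Phi_{\beta_t}(P_t)+2\sqrt M\big(\sqrt{V_t}-\sqrt{V_{t-1}}\big).$$
Since $\beta_t$ is nondecreasing, summing over $t$ gives
$$\sum_{t=1}^T\langle n_t,w_t\rangle\le-\Phi_{\beta_T}(P_T)+2\sqrt{MV_T}\le\langle P_T,x\rangle+\frac{\beta_T}2+2\sqrt{MV_T}.$$
Finally, $\beta_T\le\sqrt{MV_T}$. ∎

*Proof of Theorem 2.* (a) Let $h=\min_{1\le t\le T}f(w_t)-f^*$, and assume $h>0$. Take $\ell=f^*+h$ and $s^2=2h/L$, and define $u^*$, $R$, and $a$ as in Section A.1. Since $w_1=\mathcal O(n_0)$, Lemma 2 gives $s\le\sqrt2D$.

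For $1\le t\le T$, the vector $n_t$ has unit length. Lemma 1 and (2) give
$$\langle n_t,w_t-w^*\rangle\ge R-\langle n_t,u^*\rangle=\frac R2\|n_t-a\|^2+\frac{s^2}{2R}.\tag{12}$$
For $t=0$, let $u_0=\nabla f(w_0)/L$. Then $Rn_0-u^*=(R-\|u_0\|)n_0+(u_0-u^*)$, so
$$\|n_0-a\|\le\frac{s+2D}R\le\frac{3.5\sqrt M}R.$$
Let $E^2=\sum_{t=1}^T\|n_t-a\|^2$. The triangle inequality gives $\sqrt{V_T}\le\|n_0-a\|+2E$. Summing (12) and applying Lemma 6,
$$\frac{Ts^2}{2R}\le\frac{8.75M}R+5\sqrt M\,E-\frac R2E^2\le\frac{21.25M}R.$$
The unknown radius $R$ cancels, and $h=Ls^2/2\le22LM/T$.

(b) Suppose that $w_1,\dots,w_T$ all have error greater than $\epsilon$. Definition 3 gives $\langle n_t,w_t-w^*\rangle\ge\epsilon/\kappa$. Since $V_T\le4T$, Lemma 6 yields $T\epsilon/\kappa\le5\sqrt{MT}$. Hence $T\le25\kappa^2M/\epsilon^2$. ∎

### A.3 Proofs of Theorems 3 and 4

One construction proves both theorems. Local smoothing of a maximum of affine functions is standard (see Guzmán and Nemirovski 2015), as is hiding a chain of random directions (see Carmon et al. 2020). We define the function, check its shape, and then show that each query reveals at most one direction.

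**Construction** — Let $s=1/(4\sqrt T)$ and $\theta=s/T$, and let $K$ be a large integer. Split the coordinates of $\mathbb R^{KT}$ into $T$ blocks of size $K$. For $i=1,\dots,T$, let $\xi_i$ have independent uniform entries $\pm1/\sqrt K$ on block $i$ and zeros elsewhere. These vectors are independent and orthonormal, and $x_\xi=-4s\sum_i\xi_i$ is a unit vector.

We use two settings, each with a convex set $U$, a linear map $\Pi$, and a domain $X$ on which quasi-convexity is required.

- *Ball (Theorem 3).* Let $d=KT$, $\ \Omega=\mathbb B_1(0)$, $\ U=\mathbb B_2(0)$, and $X=\mathbb R^d$. Let $\Pi$ be the identity, $w^*=x_\xi$, and $r=s$.
- *Simplex (Theorem 4).* Let $d=2^{KT}$, with one coordinate for each possible value $\xi'$ of $\xi$. Let $\Omega=U=X$ be the probability simplex. Let $\Pi$ map the vertex indexed by $\xi'$ to $x_{\xi'}$. Let $w^*$ be the vertex indexed by $\xi$, and let $r=1/8$.

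In both settings, $X\cap\mathbb B_r(w^*)\subseteq U$, and
$$\langle\xi_i,\Pi w\rangle\le-3s\qquad\text{for all }i\text{ and all }w\in X\cap\mathbb B_r(w^*).\tag{13}$$
For the ball, this follows from $\langle\xi_i,x_\xi\rangle=-4s$. For the simplex, $w$ has weight at least $7/8$ on $w^*$, and $\langle\xi_i,x_{\xi'}\rangle\le4s$ at the other vertices.

Let $P=\|\Pi\|\ge1$ be the operator norm, and let $\rho(w)=P\operatorname{dist}(w,U)$. Neither depends on $\xi$. For every $w$,
$$\|\Pi w\|\le2+\rho(w),\qquad\|w-w^*\|\le3+\rho(w).\tag{14}$$
Define
$$\bar g(w)=\max\Big\{\frac s{10}\|w-w^*\|,\ \ \max_{i\le T}\big(\langle\xi_i,\Pi w\rangle+2s-i\theta\big),\ \ 5\rho(w)-1\Big\}.$$
Let $\varphi$ be a smooth radial probability density supported in $\mathbb B_\chi(0)$, where $\chi=\theta/(4P)$. Note that $P\chi\le1/16$ and $\chi<r$.

The convolution $g=\bar g*\varphi$ is convex, and $g\ge\bar g$ by Jensen's inequality. Since $\bar g$ is $5P$-Lipschitz, $\nabla g$ is Lipschitz with a constant independent of $\xi$. Fix $\zeta>0$, independent of $\xi$, such that $\zeta g$ is $\frac12$-smooth. Finally, let
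$$\psi(t)=\frac12\int_0^t\max\{0,\min\{u,r-u\}\}\,du,\qquad f(w)=\psi(\|w-w^*\|)+\zeta g(w).$$
We have $\psi(t)=r^2/8$ for $t\ge r$. The derivative $\psi'$ is $\frac12$-Lipschitz and satisfies $0\le\psi'(t)\le t/2$. So the first term of $f$ is $\frac12$-smooth, and $f$ is $1$-smooth.

**Lemma 7.** *Every set $S_\ell\cap X$ is convex, and $\langle\nabla f(w),w-w^*\rangle>0$ for all $w\in X\setminus\{w^*\}$. Moreover, $f(w)-f(w^*)\ge r^2/8$ for all $w\in X$ with $\|w-w^*\|\ge r$.*

*Proof.* Let $w\in X\cap\mathbb B_r(w^*)$. By (13) and the choice of $\chi$, the second and third terms of $\bar g$ are negative on $\mathbb B_\chi(w)$. Hence $g(w)=G(\|w-w^*\|)$, where $G$ is the radial profile of $(\frac s{10}\|\cdot\|)*\varphi$. This convolution is radial and convex, so $G$ is nondecreasing. For $w\in X$ outside $\mathbb B_r(w^*)$, convexity along the segment from $w^*$ to $w$ gives $g(w)\ge G(r)\ge g(w^*)$. This proves the last claim.

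If $\ell<r^2/8+\zeta G(r)$, then $S_\ell\cap X$ is empty or is the intersection of $X$ with a ball around $w^*$. Otherwise, it equals $\{w\in X:\zeta g(w)\le\ell-r^2/8\}$. In either case it is convex.

With $t=\|w-w^*\|$, convexity of $g$ gives
$$\langle\nabla f(w),w-w^*\rangle\ge t\psi'(t)+\zeta\big(g(w)-g(w^*)\big).$$
Both terms are nonnegative on $X$. The first is positive if $0<t<r$. The second is positive if $t\ge r$, because then $g(w)\ge sr/10>s\chi/10\ge g(w^*)$. ∎

In particular, $w^*$ minimizes $f$ over $X$, and in the ball setting $f$ is strictly-quasi-convex.

For $1\le j\le T$, obtain $\bar g_j$ from $\bar g$ by deleting the first term and the affine terms with $i>j$. The function $f_j=r^2/8+\zeta\,\bar g_j*\varphi$ depends only on $\xi_1,\dots,\xi_j$. Call a point $w$ **$j$-blind** if $\|w-w^*\|\ge r$ and at least one of the following holds:

- $\rho(w)\ge3/2$;
- $|\langle\xi_i,\Pi w\rangle|\le\theta/4$ for all $i\ge j$.

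**Lemma 8.** *At a $j$-blind point, $f$ and $f_j$ have the same value and gradient. If $K$ is large enough in terms of $T$, then for any fixed $w$ and $\xi_1,\dots,\xi_{j-1}$, the point $w$ is $j$-blind with probability at least $1-1/(2T)$.*

*Proof.* For the first claim, it is enough to show that $\bar g=\bar g_j$ on $\mathbb B_\chi(w)$.

If $\rho(w)\ge3/2$, then $\rho\ge1$ on this ball, so $5\rho-1\ge3+\rho$. By (14), the third term dominates the others.

Otherwise, every $w'$ in the ball has $\rho(w')\le2$ and $|\langle\xi_i,\Pi w'\rangle|\le\theta/2$ for all $i\ge j$. The $j$th affine term then dominates all later ones. It is also at least $s/2$, while the first term is at most $s/2$ by (14).

For the second claim, suppose that $\rho(w)<3/2$. Then $\|\Pi w\|\le4$, so $\mathbb E\langle\xi_i,\Pi w\rangle^2\le16/K$ for each $i\ge j$. By Chebyshev's inequality, the probability that one of these inner products exceeds $\theta/4$ in absolute value is at most $256T/(K\theta^2)$.

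It remains to consider the event $\|w-w^*\|<r$. In the ball setting, this event forces $\rho(w)=0$, and by (13) it is contained in the event just bounded. In the simplex setting, at most one vertex is within distance $1/8$ of $w$, so the event has probability at most $2^{-K}$ over $\xi_T$. The total failure probability is at most $256T/(K\theta^2)+2^{-K}$, which is below $1/(2T)$ for large $K$. ∎

*Proof of Theorems 3 and 4.* We may assume that the algorithm makes exactly $T-1$ queries, and we regard its output as its $T$th point. Consider the run in which the $j$th query is answered using $f_j$. In this run, the $j$th point depends only on $\xi_1,\dots,\xi_{j-1}$ and on the algorithm's own randomness.

By Lemma 8 and a union bound, with probability at least $1/2$ the $j$th point is $j$-blind for every $j\le T$. On this event, induction on $j$ shows that the run coincides with the run on $f$. Its output is at distance at least $r$ from $w^*$, so by Lemma 7 its error is at least $r^2/8$. By averaging, some fixed $\xi$ gives the same conclusion with probability at least $1/2$ over the algorithm's randomness.

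For the simplex, $r^2/8=1/512$, which proves Theorem 4. For the ball, $r^2/8=1/(128T)$ with $L=1$ and $D=2$. Replacing $f(w)$ by $\frac{LD^2}4f(2w/D)$ proves Theorem 3. ∎
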